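\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\Fav}{\mathcal K_k}
\newcommand{\Pe}{\Phi^{\varepsilon}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp sample complexity for density deconvolution\\ with dominating bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a probability density $f$ from data corrupted by an additive
supersmooth noise, when $f$ is less smooth than the noise density. The minimax risk then
varies so slowly with the sample size that even its exact asymptotic constant does not
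give the order of the number of observations needed for a prescribed accuracy. We find
this number up to a factor $1+o(1)$. The results cover the pointwise and $\LL_2$-risks on
supersmooth classes and, for normal noise, on Sobolev classes, as well as the pointwise
risk on the classes of Carroll and Hall. We also obtain a local information bound. Near a
density with polynomial tails, the required sample size is proportional to a geometric
mean of the observed density with respect to a logistic law. One estimator attains this
bound at all these densities. For normal noise, the optimally tuned classical kernel
estimator has local efficiency zero, although it is sharp minimax.
\end{abstract}

\noindent{\bf Short title:} Sample complexity of density deconvolution

\section{Introduction}

Let the data be
\[
Y_i=X_i+\e_i,\qquad i=1,\dots,n,
\]
where all the variables $X_i,\e_i$ are independent, the $X_i$ have an unknown density $f$
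on $\R$, and the $\e_i$ have a known density $f^\e$. We write $f^Y=f*f^\e$,
$\Phi^g(u)=\int g(y)e^{iuy}dy$ and $\Pe=\Phi^{f^\e}$. The noise is supersmooth in the
following sense.

\medskip
\noindent{\bf Assumption (N).} {\it The function $\Pe$ has no real zeros and
$\psi=-\log\Pe$ is infinitely differentiable on $(0,\infty)$. As $u\to\infty$, each
derivative of $\psi$ grows at most polynomially and, for some $\beta,s>0$,}
\[
\Re\psi'(u)=\beta s u^{s-1}(1+o(1)),\qquad \psi''(u)=O(u^{s-2}).
\]

Normal, stable, Student, logistic and Gumbel laws satisfy (N). For a weight $a$ and $L>0$
put
\[
\|f\|_a^2=\frac1{2\pi}\int|\Phi^f(u)|^2a^2(u)\,du,\qquad
\A=\{f\text{ a density}:\ \|f\|_a^2\le L\}.
\]
We consider three cases.
\begin{itemize}
\item[(A)] The class is $\A$ with $a(u)=\exp(\alpha|u|^r)$, $\alpha>0$, the noise
satisfies (N), and $0<r<s$.
\item[(S)] The class is $\A$ with $a(u)=|u|^k$, $k>3/2$, and the noise is
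$\mathcal N(0,\sigma^2)$.
\item[(H)] The class $\HH$ consists of the densities such that $f^{(k-1)}$ is Lipschitz
with constant $L$, where $k\ge2$ is an integer, and the noise is $\mathcal N(0,\sigma^2)$.
\end{itemize}
In cases (S) and (H) we set $r=0$, $s=2$. For a class $\mathcal F$, a point $x$ and an
accuracy $\delta>0$, define the {\it sample complexities}
\begin{align*}
N(x,\delta,\mathcal F)&=\min\Big\{n:\ \inf_{\hat f_n}\sup_{f\in\mathcal F}
E_f|\hat f_n(x)-f(x)|^2\le\delta^2\Big\},\\
N(\LL_2,\delta,\mathcal F)&=\min\Big\{n:\ \inf_{\hat f_n}\sup_{f\in\mathcal F}
E_f\|\hat f_n-f\|_2^2\le\delta^2\Big\},
\end{align*}
where the infima are over all estimators. The {\it efficiency} of an estimator is, as in
Pitman's definition, the ratio of $N$ to the number of observations that this estimator
needs.

In all three cases the bias dominates. Carroll and Hall (1988) and Fan (1991) found the
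logarithmic rates for classes of finite smoothness, and Efromovich (1997) obtained sharp
constants in a periodic model. Faster rates for supersmooth densities appear in Pensky and
Vidakovic (1999). Butucea and Tsybakov (2004) determined the minimax risks in case (A),
for $s\le2$, up to a factor $1+o(1)$, and showed that a kernel estimator with a sharp
frequency cut-off attains them. Further results on rates and adaptation are due to Comte,
Rozenholc and Taupin (2006), Lacour (2006) and Butucea and Comte (2009).

When the rate is polynomial, a sharp constant tells us how many observations are needed
and which estimators use them fully. With dominating bias it does neither. The risks found
by Butucea and Tsybakov keep the same asymptotics if $n$ is multiplied by
$\exp(o((\log n)^{1-r/s}))$. An estimator thus remains sharp minimax after discarding all
but a fraction $(\log n)^{-100}$ of the sample. Results on rates give even less: in case
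(H) they determine only the order of $\log N$.

In this paper we find $N$ itself up to a factor $1+o(1)$, as $\delta\to0$. For example,
for normal noise and densities with $|f''|\le L$,
\begin{equation}\label{example}
N(x,\delta,\HH)\sim\frac{\pi^4}{4e^5\sigma^6L^2}
\exp\Big(\frac{\pi^2\sigma^2L}{8\delta}\Big).
\end{equation}
The central result is a local bound. Let $T$ be the frequency at which a sharp cut-off has
maximal bias $\delta$, and write $\psi'(T)=b-ic$. In cases (A) and (S), the pointwise
sample complexity of a neighbourhood of a density $f_0$ with polynomial tails is
equivalent to
\begin{equation}\label{local}
\frac{a^2(T)}{L|\Pe(T)|^2}\,\exp\int\ell(z)\log f_0^Y(x+c+bz)\,dz,\qquad
\ell(z)=\frac{\pi}{4\cosh^2(\pi z/2)}.
\end{equation}
Here $\ell$ is a logistic density, the same for all classes and all noises. The geometric
mean in (\ref{local}) plays the role of the inverse Fisher information, and it is attained
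by an estimator that does not depend on $f_0$. For normal noise $b\sim\sigma\sqrt{\log N}$,
so the bound is determined by the observations lying at distances of order
$\sqrt{\log N}$ from $x$. The classical kernel estimator gives its largest weights to the
bulk of the sample, and its local efficiency is zero. On a whole Sobolev class its
efficiency is $\pi^2/e^3\approx0.49$ at a point and zero in $\LL_2$.

The closest earlier work is that of Golubev and Khasminskii (1999). They showed that
linear estimators are second order minimax in inverse problems for the heat and Laplace
equations in Gaussian white noise. Our $\LL_2$ result is a counterpart of theirs for
densities, and it uses the filter of Pinsker (1980). The pointwise problem is different,
since the noise level varies in space with the unknown $f^Y$. General theory relates it,
up to constant factors, to a Hellinger modulus of continuity (Donoho and Liu (1991),
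Juditsky and Nemirovski (2009)). To our knowledge, this modulus has not been evaluated
precisely enough to give the order of $N$. We solve an extremal problem in a strip,
analogous to that of Szeg\H{o} (1920). The weight $\ell$ comes from the Poisson kernel of
the strip, as in the interpolation theorem of Hirschman (1952) and its use by Sutter, Berta
and Tomamichel (2017).

Information bounds of another kind were obtained by Trabs (2015) for functionals estimable
at rate $\sqrt n$, and by Wager (2015) for finite-dimensional submodels. The variance of
kernel estimators was studied by van Es and Uh (2005). Our local bound does not cover
light tails, which can change even the rate (Meister (2007)), and we do not consider
adaptation to $a$ and $L$.

\section{The estimator, its bias and variance}

All limits are taken as $\delta\to0$. By translation we assume that $x=0$. The inverse
bandwidth $T\to\infty$ is tied to $\delta=\delta(T)$ by
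\begin{equation}\label{T}
\delta^2=\frac L\pi\int_T^\infty\frac{du}{a^2(u)},\qquad
\delta^2=\frac{L}{a^2(T)},\qquad \delta=\frac{L\Fav}{T^k}.
\end{equation}
The first equation is used for the pointwise risk in cases (A) and (S), the second for the
$\LL_2$-risk, and the third in case (H). Here
$\Fav=\frac4\pi\sum_{j\ge0}(-1)^{j(k+1)}(2j+1)^{-k-1}$ is Favard's constant. Put
\[
b=\Re\psi'(T),\quad c=-\Im\psi'(T),\quad \nu=-\frac{\delta'(T)}{b\,\delta(T)},\quad
Q=\frac{a^2(T)}{L|\Pe(T)|^2},
\]
\[
G(p)=\exp\int\ell(z)\log p(c+bz)\,dz .
\]
We always have $b\asymp T^{s-1}$, $|\psi'(T)|=O(T^s)$ and $\nu\asymp T^{r-s}\to0$. For
normal noise $b=\sigma^2T$ and $c=0$. Multiplying $n$ by a constant changes the risk by a
relative amount of order $\nu$, so risks must be computed up to $o(\nu\delta^2)$.

Throughout the paper,
\[
t=b(u-T),\qquad \tau=\log^3T,\qquad \omega=\exp(-\log^2T),\qquad T_-=T-\tau/b .
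\]
A quantity is {\it negligible} if it is $O(e^{-\tau/C})$ for some $C>0$. It remains so
after multiplication by any fixed power of $T/\omega$. Let
$\Phi_T(u)=\Pe(T)e^{-t+ict/b}$. By Taylor's formula,
\begin{equation}\label{window}
\Pe(u)=\Phi_T(u)\big(1+O(\tau^2T^{-s})\big),\qquad a(u)=a(T)(1+O(\tau\nu)),
\qquad |t|\le2\tau .
\end{equation}
Since $\Re\psi'(u)\asymp u^{s-1}$ for large $u$ and $\Pe$ has no zeros, it follows that,
for every $j$,
\begin{equation}\label{outside}
\sup_{0\le u\le T_-}\Big|\frac{\Pe(T)}{\Pe(u)}\Big|,\quad
\sup_{t\ge\tau}\Big|\frac{\Pe(u)}{\Pe(T)}\Big|,\quad
\int_{t\ge\tau}u^j\Big|\frac{\Pe(u)}{\Pe(T)}\Big|du\quad\text{are negligible.}
\end{equation}
The rest of this section concerns the pointwise risk in cases (A) and (S), for which
\begin{equation}\label{ident}
\int_{t>0}\frac{a^2(T)}{a^2(u)}\,dt=\frac1{2\nu},\qquad
\nu\delta^2Q=\frac1{2\pi b|\Pe(T)|^2}.
\end{equation}

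We replace the sharp cut-off $I(t<0)$ by a complex profile $\Lambda(t)$ adapted to a
weight $w$. Let $w$ be measurable with $|\log w|\le\Omega$. For $|\Re\zeta|<1$ set
\begin{equation}\label{q}
q(\zeta)=-\frac14\int\Big[\tan\frac{\pi(\zeta-iz)}2+\tan\frac{\pi iz}2\Big]\log w(z)\,dz,
\qquad M_0(\zeta)=\frac{\pi}{2\sin(\pi\zeta/2)},
\end{equation}
\begin{equation}\label{Lambda}
M=M_0e^q,\qquad
\Lambda(t)=\frac1{2\pi i}\int_{\Re\zeta=1/2}M(\zeta)e^{-\zeta t}d\zeta,\qquad
\Gamma=1-\Lambda .
\end{equation}

\begin{lemma}\label{profile}
Let $\theta=-\frac12\int\ell\log w$.
\begin{itemize}
\item[(i)] The transforms $M_+(z)=\int\Lambda(t)e^{t+itz}dt$ and
$M_-(z)=\int\Gamma(t)e^{-t+itz}dt$ exist in $\LL_2$. They satisfy $|M_+|^2=\pi\ell/w$ and
$M_-=wM_+$.
\item[(ii)] With absolute constants $C_j$, we have
$|\Lambda^{(j)}(t)|\le C_je^{\Omega/2-t}$, $|\Gamma^{(j)}(t)|\le C_je^{\Omega/2+t}$ and
$|\Lambda^{(j)}(t)|\le C_j(1+\Omega)$ for all $j\ge0$.
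\item[(iii)] $\int(\Gamma(t)-I(t>0))\,dt=-\theta$ and
$\int(|\Gamma(t)|^2-I(t>0))\,dt=-\theta-\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
\[
\Re q(\xi+iy)=-\frac12\int\frac{\sin\pi\xi}{2(\cosh\pi(y-z)+\cos\pi\xi)}\log w(z)\,dz .
\]
The kernel is odd in $\xi$. For $0<\xi<1$ it is the Poisson kernel of the side $\xi=1$ of
that strip, of total mass $\xi$. Hence $|e^q|\le e^{\Omega/2}$,
$q(-\bar\zeta)=-\overline{q(\zeta)}$, and almost everywhere
\begin{equation}\label{boundary}
|e^{q(iz)}|=1,\qquad |e^{q(1+iz)}|^2=1/w(z),\qquad e^{q(-1+iz)}=w(z)e^{q(1+iz)} .
\end{equation}
Also $q(0)=0$ and $q'(0)=\theta$, so that $M(\zeta)=1/\zeta+\theta+O(\zeta)$. The function
$M$ has no other pole, and it decays exponentially in $|\Im\zeta|$.

Move the line in (\ref{Lambda}) to $\Re\zeta=1$, and across the pole to $\Re\zeta=-1$. This
gives $M_\pm(z)=\pm M(\pm1+iz)$. As $M_0(\pm1+iz)=\pm\sqrt{\pi\ell(z)}$, we obtain (i) and
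the first two bounds in (ii). For $j\ge1$ the integrand representing $\Lambda^{(j)}$ has no
pole, and the line $\Re\zeta=0$ gives $|\Lambda^{(j)}|\le C_j$. Since $\Lambda$ is bounded
for $|t|\ge\Omega/2$, the last bound holds for $j=0$ too.

By Fourier inversion and analytic continuation,
$\int(\Lambda(t)-I(t<0))e^{\zeta t}dt=M(\zeta)-1/\zeta$ for $|\Re\zeta|<1$. At $\zeta=0$
this is the first identity in (iii). The second follows from
$|\Gamma|^2=\bar\Gamma-\Lambda\bar\Gamma$ and
$\int\Lambda\bar\Gamma=(2\pi)^{-1}\int M_+\overline{M_-}=1/2$.
\end{proof}

Let $|\theta|\le1$, and let $p$ be a measurable function with
$\omega\le p\le\|f^\e\|_\infty+1$. Apply the lemma to
\begin{equation}\label{w}
w(z)=e^{-2\theta}p(c+bz)/G(p),\qquad \Omega=2\log^2T .
\end{equation}
Put $\lambda(u)=1$ for $0\le u<T_-$ and $\lambda(u)=\Lambda(t)\Pe(u)/\Phi_T(u)$ for
$u\ge T_-$. The estimator of $f(0)$ is an average of the values $K(Y_i)$, where
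\begin{equation}\label{K}
K(y)=\frac1\pi\Re Z(y),\qquad Z(y)=\int_0^\infty\frac{\lambda(u)}{\Pe(u)}e^{iuy}du,
\end{equation}
the integral being taken in the $\LL_2$ sense. Write $\|f\|_a^2=\|f\|_-^2+\|f\|_+^2$ for
the contributions of $|u|<T_-$ and $|u|\ge T_-$. The next two bounds are uniform in $f$,
$p$ and $\theta$.

\begin{proposition}\label{bias}
If $f$ is a density with $\|f\|_a<\infty$, then
\[
|E_fK(Y_1)-f(0)|^2\le\frac{\|f\|_+^2}L\,\delta^2\big[1-\nu(1+2\theta+o(1))\big].
\]
\end{proposition}

\begin{proof}
The bias is $\pi^{-1}\Re\int_{T_-}^\infty(\lambda-1)\Phi^f$. By the Cauchy--Schwarz
inequality, its square is at most $\|f\|_+^2/L$ times
\[
\frac L\pi\int_{T_-}^\infty\frac{|1-\lambda|^2}{a^2}\,du
=\delta^2+2\nu\delta^2\int_{-\tau}^\infty\big(|1-\lambda|^2-I(t>0)\big)
\frac{a^2(T)}{a^2(u)}\,dt .
\]
For $t>\tau$, the value $\lambda$ is uniformly negligible by Lemma \ref{profile}(ii) and
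(\ref{outside}). In view of (\ref{ident}), this range contributes $o(1)$ to the last
integral. For $|t|\le\tau$, the integrand is $|\Gamma|^2-I(t>0)+O(\tau^4\nu)$ by
(\ref{window}). Parts (ii) and (iii) of the lemma finish the proof.
\end{proof}

\begin{proposition}\label{var}
For every density $f$,
\[
E_fK^2(Y_1)\le(1+o(1))\,\nu\delta^2e^{2\theta}Q\;G(p)
\int\ell(z)\frac{f^Y(c+bz)+\omega}{p(c+bz)}\,dz .
\]
\end{proposition}

\begin{proof}
Let $Z_1$ be the part of $Z$ coming from $u\ge T_-$. By (\ref{outside}) and Lemma
\ref{profile}, both $Z(y)$ and $Z_1(y)$ equal
\[
\frac{e^{iTy}}{b\,\Pe(T)}\Big[M_+\Big(\frac{y-c}b\Big)+\text{a uniformly negligible term}\Big].
\]
The function $Z_1^2$ contains only frequencies $u\ge2T_-$. Therefore
$|E_fZ_1^2(Y_1)|\le\|Z_1\|_2^2\int_{2T_-}^\infty|\Pe|$, which is a negligible multiple of
$|\Pe(T)|^{-2}$. Since $2(\Re Z_1)^2=|Z_1|^2+\Re Z_1^2$, we get
\[
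E_fK^2(Y_1)=\frac1{2\pi b|\Pe(T)|^2}
\Big[\int\frac{\ell(z)}{w(z)}f^Y(c+bz)\,dz+\text{a negligible term}\Big].
\]
Now use (\ref{ident}) and (\ref{w}). The negligible term is absorbed by
$\omega\int\ell/w\ge e^{2\theta}\omega$.
\end{proof}

By Jensen's inequality, the last bound is smallest for $p=f^Y+\omega$. We estimate this
function from the first $n_0=\lceil e^\tau\rceil$ observations:
\[
\check p(y)=\frac1{n_0}\sum_{i\le n_0}\frac{\sin T(y-Y_i)}{\pi(y-Y_i)},\qquad
\hat p=\omega+\min\{\max(\check p,0),\|f^\e\|_\infty\}.
\]
Let $\hat f_{n,\theta}$ be the average of $K(Y_i)$ over $n_0<i\le n$, where $K$ is built
with $p=\hat p$. The quantity
$E_f\|\check p-f^Y\|_\infty\le Tn_0^{-1/2}+\int_T^\infty|\Pe|$ is negligible. Hence
$\hat p=(f^Y+\omega)(1+O(\omega))$ outside an event of negligible probability. On that
event the product of $G(\hat p)$ and the integral in Proposition \ref{var} is
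$O(1/\omega)$. Consequently, uniformly in $f$, $|\theta|\le1$ and $n>n_0$,
\begin{equation}\label{risk}
\frac{E_f|\hat f_{n,\theta}-f(0)|^2}{\delta^2}\le
\frac{\|f\|_+^2}L\big[1-\nu(1+2\theta+o(1))\big]
+(1+o(1))\,\nu e^{2\theta}\frac{Q\,G(f^Y+\omega)}{n-n_0}.
\end{equation}
Note that $n_0=o(Q\omega)$, so the preliminary sample is a vanishing fraction of all the
sample sizes below.

\section{Optimal bandwidths and upper bounds for the sample size}

Call a positive function $p$ {\it $(R,m)$-moderate} if $p(y+y')\le p(y)(1+R|y'|)^m$ for all
$y,y'$. This property is preserved by mixtures and by convolution with any probability
law. Let $v$ be the convolution of the standard Cauchy density with the Fej\'er density,
and put $v_R=Rv(R\,\cdot)$. Then $v\asymp(1+y^2)^{-1}$, the density $v_R$ is
$(R,2)$-moderate, and $\Phi^{v_R}$ vanishes outside $[-R,R]$.

\medskip
\noindent{\bf Assumption (F).} {\it The density $f_0$ is $(R,m)$-moderate for some $R$ and
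some integer $m\ge2$, with $m<k+3/2$ in case (S). Moreover,
$\int|\Phi^{f_0}(u)|^2a^2(u)|u|^{2s}du<\infty$.}
\medskip

Every $f*v_R$ satisfies (F), so such densities are $\LL_1$-dense among all densities.
Cauchy and Student densities are moderate too. Following the local approach of Golubev
(1991), we use the shrinking neighbourhoods
\[
\A(f_0)=\{f\text{ a density}:\ \|f-f_0\|_a^2\le L,\ |f-f_0|\le f_0/\log T\}.
\]
Since $b$ and $|c|$ grow at most polynomially, any $p$ with $p(y)\ge T^{-C}(1+|y|)^{-m}$
satisfies
\begin{equation}\label{floor}
1\le\frac{G(p+\omega)}{G(p)}\le\int\ell(z)\frac{p(c+bz)+\omega}{p(c+bz)}\,dz=1+o(1).
\end{equation}
On the whole class $\A$, a density with a large value of $G(f^Y)$ spends a part of the
budget $L$ on low frequencies. This leads to the quantity
\[
S=\sup_fG(f^Y)\exp\Big(-\frac{\|f\|_a^2}{L\nu}\Big),
\]
where the supremum is over all densities. Define
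\[
N_0=Q\,G(f_0^Y),\qquad N_1=QS,\qquad N_2=\frac{e\nu Q}{4\pi b},\qquad
N_3=\frac{\pi^4\Fav^2\,\nu}{8e^5b^2\delta^2}\,e^{\sigma^2T^2}.
\]
The first equation in (\ref{T}) is used for $N_0$ and $N_1$, the second for $N_2$, and the
third for $N_3$.

\begin{theorem}\label{up1}
Consider case (A) or (S), and fix $\eta>0$. For small $\delta$ the following holds.
\begin{itemize}
\item[(i)] If $f_0$ satisfies (F) and $n\ge(1+\eta)N_0$, the risk of $\hat f_{n,0}$ is at
most $\delta^2$ on $\A(f_0)$.
\item[(ii)] There is $\theta=\theta(\delta)\in[-1/4,0]$ such that, for $n\ge(1+\eta)N_1$,
the risk of $\hat f_{n,\theta}$ is at most $\delta^2$ on $\A$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On $\A(f_0)$ we have $\|f\|_+\le\sqrt L+o(T^{-s})=\sqrt L(1+o(\nu))$. By (\ref{floor}),
$G(f^Y+\omega)\sim G(f_0^Y)$. Thus the right side of (\ref{risk}) is at most
$1-\nu(1-N_0/n+o(1))$.

(ii) Take $\xi_0\in[0,1/2]$ from Lemma \ref{tangent} of the Appendix, and let
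$\theta=-\xi_0/2$. For $f\in\A$ put $\xi=\|f\|_-^2/(L\nu)$, so that
$\|f\|_+^2/L\le1-\nu\xi$. Since $1+\xi-\xi_0\ge(1+\xi)/2$, that lemma shows that the right
side of (\ref{risk}) is at most
\[
1-\nu(1+\xi-\xi_0)\big(1-N_1/n+o(1)\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{up2}
In cases (A) and (S), $N(\LL_2,\delta,\A)\le(1+o(1))N_2$.
\end{theorem}

\begin{proof}
Let $U=T+1/(2b)$ and take Pinsker's filter $\lambda(u)=(1-a(u)/a(U))_+$. Consider the
estimator with Fourier transform $\lambda(u)\sum_je^{iuY_j}/(n\Pe(u))$. Its squared bias is
at most $L/a^2(U)=\delta^2(1-\nu+o(\nu))$. For $-\tau\le t\le1/2$ we have
$\lambda(u)\le\log(a(U)/a(u))=\nu(\frac12-t)(1+o(1))$. By (\ref{window}) and
(\ref{outside}), the variance term is at most
\[
\frac1{\pi n}\int_0^U\frac{\lambda^2}{|\Pe|^2}\,du
\le\frac{(1+o(1))\nu^2}{\pi nb|\Pe(T)|^2}\int_{-\infty}^{1/2}\Big(\frac12-t\Big)^2e^{2t}dt
=(1+o(1))\,\nu\delta^2\frac{N_2}n.\qedhere
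\]
\end{proof}

\begin{theorem}\label{up3}
In case (H), $N(0,\delta,\HH)\le(1+o(1))N_3$.
\end{theorem}

\begin{proof}
Here $\nu=k/(Tb)$. Put
\[
\lambda_0(u)=I(|u|\le1)\,u^k\sum_{j\in\mathbb Z}\frac{(-1)^{j(k+1)}}{(u+2j)^k},\qquad
B_0(y)=\frac1{2\pi}\int\frac{1-\lambda_0(u)}{(-iu)^k}e^{iuy}du .
\]
The Favard--Akhiezer--Krein theorem on the line states that $\|B_0\|_1=\Fav$ (Krein (1938);
Akhiezer (1956), Chapter V). The series gives $\lambda_0(1)=0$ and
$\lambda_0'(1-)=-\pi k\Fav/2$. The function $(1-\lambda_0(u))u^{-k}$ is smooth apart from
corners at $\pm1$. Three integrations by parts yield
\begin{equation}\label{B0}
B_0(y)=\frac{k\Fav}{2y^2}\Re(i^ke^{iy})+O(|y|^{-3}).
\end{equation}

Fix $\eta\in(0,1)$ and write $t_-=\max(-t,0)$. We first find a compactly supported
Lipschitz function $D$ such that
\begin{equation}\label{D}
\begin{gathered}
\sup_z\Big|\int(t_-+D(t))e^{t+itz}dt\Big|^2\le(1+\eta)\frac{\pi^4}{e^4},\\
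\int\big(|z^{-2}-\Phi^D(z)|-z^{-2}\big)dz\le-(1-\eta)\pi .
\end{gathered}
\end{equation}
Take $w=(\ell^2+\eta_1)/G_1$, where $\eta_1>0$ and
$G_1=\exp\int\ell\log(\ell^2+\eta_1)$. The entropy of the logistic law gives
$\exp\int\ell\log\ell=\pi e^{-2}$, so $G_1\downarrow\pi^2e^{-4}$ as $\eta_1\to0$. Define
$\Lambda$ by (\ref{q}) and (\ref{Lambda}), but with $M=M_0^2e^q=\zeta^{-2}+O(1)$, and let
$D_1=\Lambda-t_-$. Shifting the contour as in Lemma \ref{profile}, we see that $D_1$ and
$D_1'$ are $O(e^{-|t|})$, and that $\Phi^{D_1}(z)=M(iz)+z^{-2}$. By (\ref{boundary}),
\[
|M(1+iz)|^2=\frac{\pi^2\ell^2}{w}\le\pi^2G_1,\qquad
\int\Big(|M(iz)|-\frac1{z^2}\Big)dz
=\int\Big(\frac{\pi^2}{4\sinh^2(\pi z/2)}-\frac1{z^2}\Big)dz=-\pi .
\]
All derivatives of $\log w$ are bounded, hence so are those of $q$ in the strip. Thus
$M(1+i\,\cdot)$ and $\Lambda(t)e^t$ are Schwartz functions. Multiply $D_1$ by a wide smooth
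cut-off. This changes $D_1e^t$ little in $\LL_1$. It changes $D_1$ and $D_1'$ little in
$\LL_2$, and therefore $\Phi^{D_1}$ little in $\LL_1$. For small $\eta_1$ we obtain
(\ref{D}).

Use the estimator $n^{-1}\sum_iK(Y_i)$, where $K$ is given by (\ref{K}) with
\[
\lambda(u)=\lambda_0(u/T)+\tfrac\pi2\Fav\,\nu D(t).
\]
Its bias is at most $L\|B\|_1$, where
$B(y)=\pi^{-1}\Re\int_0^\infty(1-\lambda(u))(-iu)^{-k}e^{iuy}du$. Indeed, for a mollified
$f$ the bias is $-\int Bf^{(k)}$, and one passes to the limit. With $z=y/b$,
\[
B(y)=T^{1-k}B_0(Ty)-\frac{\Fav\nu}{2T^kb}\Re\big[i^ke^{iTy}\Phi^{D_T}(z)\big],\qquad
D_T(t)=D(t)\Big(1+\frac t{Tb}\Big)^{-k},
\]
and $\Phi^{D_T}\to\Phi^D$ in $\LL_1$. By (\ref{B0}), the first term equals
$\frac{\Fav\nu}{2T^kb}\{\Re[i^ke^{iTy}z^{-2}]+O(\nu|z|^{-3})\}$. We compare $\|B\|_1$ with
the norm $\Fav T^{-k}$ of the first term. The range $|z|\le z_0$ contributes
$O(z_0\nu T^{-k})$ to the difference. On $|z|>z_0$ we use the fact that
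$\int|\Re(e^{iTbz}F(z))|dz\to\frac2\pi\|F\|_1$ for $F\in\LL_1$. Letting $z_0\to0$, we get
\begin{align*}
L\|B\|_1&=\delta\Big[1+\frac\nu\pi\int\big(|z^{-2}-\Phi^D|-z^{-2}\big)dz+o(\nu)\Big]\\
&\le\delta\big[1-(1-\eta)\nu+o(\nu)\big].
\end{align*}

For $0\le u\le T$ we have $\Pe(T)/\Pe(u)\le e^{t/2}$ and
$|\lambda_0(u/T)|\le C\nu t_-$. Dominated convergence gives, uniformly in $y$,
\[
Z(y)=\frac{\pi\Fav\nu\,e^{iTy}}{2b\,\Pe(T)}\Big[\int(t_-+D(t))e^{t+itz}dt+o(1)\Big].
\]
Moreover, $\Pe(u+u')\le\Pe(u)\Pe(u')$ for $u,u'\ge0$, so
$|E_fZ^2(Y_1)|\le\|\lambda\|_1^2=O(T^2)$. By (\ref{D}),
$E_fK^2(Y_1)\le(1+\eta+o(1))\,e\,\nu\delta^2N_3$.

Finally, use this estimator with $T-1/(2b)$ in place of $T$. The bias bound is multiplied
by $1+\nu/2+o(\nu)$ and the variance bound by $e^{-1}+o(1)$. For $n\ge N_3$ the risk is at
most $\delta^2[1-\nu(1-2\eta-(1+\eta)N_3/n+o(1))]$. As $\eta$ is arbitrary, the theorem
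follows.
\end{proof}

\section{Minimax lower bounds, sharp optimality and efficiency}

No estimator can save a positive fraction of the observations required in the previous
section.

\begin{theorem}\label{low}
Fix $\eta\in(0,1)$. In each of the four problems of Theorems \ref{up1}--\ref{up3}, the
minimax risk exceeds $\delta^2$ if $\delta$ is small and $n\le(1-\eta)N_j$, where
$j=0,1,2,3$ respectively.
\end{theorem}

The proof is given in Section \ref{proofs}. Together, Theorems \ref{up1}--\ref{low} give
our main result.

\begin{theorem}\label{main}
In cases (A) and (S), for every $f_0$ satisfying (F), as $\delta\to0$,
\[
N(0,\delta,\A(f_0))\sim Q\,G(f_0^Y),\qquad N(0,\delta,\A)\sim QS,\qquad
N(\LL_2,\delta,\A)\sim\frac{e\nu Q}{4\pi b}.
\]
The first of these sample sizes is attained by $\hat f_{n,0}$, which does not depend on
$f_0$. In case (H),
\[
N(0,\delta,\HH)\sim\frac{\pi^4k\,T^{2k-4}}{8e^5\sigma^6L^2}\,e^{\sigma^2T^2},\qquad
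T=(L\Fav/\delta)^{1/k}.
\]
\end{theorem}

Since $\mathcal K_2=\pi^2/8$, the last formula contains (\ref{example}).

For symmetric noise, $c=0$ and the local bound has three regimes. If $s<1$, then $b\to0$
and $G(f_0^Y)\to f_0^Y(0)$. If $s=1$, then $G(f_0^Y)$ tends to a geometric mean of $f_0^Y$
at the fixed scale $\beta$. If $s>1$, it is governed by the tails. For instance, if
$f_0^Y(y)\sim C|y|^{-\gamma}$, dominated convergence gives
$G(f_0^Y)\sim Cb^{-\gamma}\exp(-\gamma\int\ell(z)\log|z|\,dz)$.

For $s>1$ the quantity $S$ can be evaluated. Given $\kappa\ge0$, let $\rho_\kappa$ be the
positive solution of $\mu\rho+2\kappa\rho^2=\ell$, where $\mu\ge0$ is the smallest number
for which $\int\rho\le1$. Put
$H(\kappa)=\exp(\int\ell\log\rho_\kappa-\kappa\int\rho_\kappa^2)$.

\begin{proposition}\label{evalS}
Let $s>1$. Put $\kappa=1/(Lb\nu)$ in case (A) and $\kappa=0$ in case (S). Then
$bS\sim H(\kappa)$. In particular,
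\[
bS\sim\begin{cases}
\pi e^{-2}&\text{in case (S), and in case (A) with }r>1,\\
H(1/(\alpha L))&\text{in case (A) with }r=1,\\
\big(\pi\alpha rL\,T^{r-1}/(2e^3)\big)^{1/2}&\text{in case (A) with }r<1.
\end{cases}
\]
\end{proposition}

\begin{proof}
The function $\rho_\kappa$ satisfies the Kuhn--Tucker conditions for maximizing the concave
functional $\int\ell\log\rho-\kappa\int\rho^2$ over $\rho\ge0$, $\int\rho\le1$. Hence it is
a maximizer. Taking $\rho(z)=bf^Y(c+bz)$ and using $\|f^Y\|_2\le\|f\|_a$ in case (A), we
get $bS\le H(\kappa)$.

Conversely, convolve $b^{-1}\rho_\kappa((\cdot-c)/b)$ with $v_{1/\sqrt b}$. Complete the
result to a density $f$ by adding a multiple of $v_R$, whose norm tends to zero with $R$.
The function $\log\rho_\kappa$ is Lipschitz with constant $\pi$, and $b\to\infty$. Hence
$bf^Y(c+bz)\ge(1-o(1))\rho_\kappa(z)$ uniformly. For $R$ small enough,
$\|f\|_a^2\le a^2(b^{-1/2})\|\rho_\kappa\|_2^2/b+o(\nu)$. In case (A) this gives
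$\|f\|_a^2/(L\nu)\le\kappa\int\rho_\kappa^2+o(1)$, because
$\kappa\int\rho_\kappa^2\le1/2$. In case (S) it gives $\|f\|_a^2=o(\nu)$. Thus
$bS\sim H(\kappa)$.

In case (A), $\kappa\sim T^{1-r}/(\alpha rL)$. The function $H$ is continuous, and
$\rho_0=\ell$ gives $H(0)=\pi e^{-2}$. For $\kappa\ge\pi/2$ we have $\mu=0$,
$\rho_\kappa=\sqrt{\ell/(2\kappa)}$ and $H(\kappa)=(\pi/(2e^3\kappa))^{1/2}$.
\end{proof}

Thus the least favourable densities in a Sobolev class are asymptotically logistic, with
scale of order $\sqrt{\log N}$, and
\[
N(x,\delta,\A)\sim\frac1{e^2(2k-1)\sigma^2\delta^2}
\exp\Big\{\sigma^2\Big(\frac{L}{\pi(2k-1)\delta^2}\Big)^{2/(2k-1)}\Big\}.
\]

We now turn to the classical kernel estimator, which has the filter
$\lambda(u)=I(|u|\le U)$. Let $N^\circ$ be defined like $N$, with the infimum taken only
over these estimators and deterministic $U>0$.

\begin{proposition}\label{sinc}
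Let the noise be normal. In cases (A) and (S), for $f_0$ satisfying (F),
\[
N^\circ(0,\delta,\A(f_0))\sim\frac{eQ}{\pi b},\qquad
N^\circ(\LL_2,\delta,\A)\sim\frac{eQ}{2\pi b\nu},
\]
and $N/N^\circ\to0$ in both problems. In case (S), and in case (A) with $r>1$, we also have
$N^\circ(0,\delta,\A)\sim eQ/(\pi b)$, so that $N/N^\circ\to\pi^2/e^3$.
\end{proposition}

The proof is in the Appendix. In case (S), for example, the best classical kernel estimator
needs more observations than necessary by a factor of order $\sqrt{\log N}$ near a Cauchy
density, and by a factor of order $\log^2N$ for the $\LL_2$-risk.

\section{Proof of Theorem \ref{low}}\label{proofs}

\subsection{General scheme of the proof}

As in Butucea and Tsybakov (2004), we add high frequency perturbations to a heavy-tailed
density $f_0$. Suppose that $\int g=0$, that $\sup|g|/f_0\to0$, and that $f_0\pm g$ belong
to the class. By Lemma \ref{two} of the Appendix, the pointwise minimax risk is at least
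\begin{equation}\label{scheme}
g^2(0)\Big[1-(1+o(1))\,n\int\frac{(g*f^\e)^2}{f_0^Y}\Big].
\end{equation}
We need $g^2(0)$ to exceed $\delta^2$ by a relative amount of order $\nu$, while the
subtracted term is also of order $\nu$. The constants in both terms must be exact. This
dictates the shapes of $f_0$ and $g$.

\subsection{Lower bound at a fixed point}

\begin{lemma}\label{pert}
Consider case (A) or (S). Let $m\ge2$ be a fixed integer and $|\theta|\le1$. Let $f_0$ be
an $(R,m)$-moderate density, possibly depending on $T$, with $R=o(T)$ and
$f_0(0)\ge T^{-C}$. There is a real function $g$ such that $\Phi^g=0$ on $[-T/2,T/2]$ and
the following holds.
\begin{enumerate}
\item $\|g\|_a^2=L$ and $g^2(0)=\delta^2[1+\nu(1-2\theta+o(1))]$.
\item $\sup_y(1+|y|)^m|g(y)|$ is $O(T^{-j})$ for all $j$ in case (A), and
$O(\tau^mT^{m-k-3/2})$ in case (S).
\item $\int(g*f^\e)^2/f_0^Y\le(1+o(1))\,\nu e^{-2\theta}/(Q\,G(f_0^Y))$.
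\end{enumerate}
\end{lemma}

\begin{proof}
The density $p=f_0^Y$ is $(R,m)$-moderate and satisfies (\ref{floor}). Let $\Gamma$
correspond to the weight (\ref{w}) built with $p+\omega$. Fix smooth functions
$\chi,\chi_1:\R\to[0,1]$ as follows: $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on
$[1,\infty)$, while $\chi_1=1$ on $[3/4,5/4]$ and $\chi_1=0$ outside $[1/2,3/2]$. Define a
real function $g_0$ by
\[
\Phi^{g_0}(u)=(1-\chi(t-\tau))\,\chi_1(u/T)\,\overline{\Gamma(t)}\,\frac{\Phi_T(u)}{\Pe(u)}
+\chi(t-\tau)\frac{a^2(T)}{a^2(u)},\qquad u\ge0 .
\]
Put $g=Ag_0$, where $A=\sqrt L/\|g_0\|_a$.

1. For $t\le-\tau$, the function $\Phi^{g_0}$ and each of its derivatives are negligible,
by Lemma \ref{profile}(ii), (\ref{outside}) and (N). For $-\tau\le t\le\tau+1$, it equals
$\bar\Gamma+O(\tau^3\nu)$ by (\ref{window}). So Lemma \ref{profile}(iii) and (\ref{ident})
give
\[
g_0(0)=\frac1{\pi b}\Big(\frac1{2\nu}-\theta+o(1)\Big),\qquad
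\|g_0\|_a^2=\frac{a^2(T)}{\pi b}\Big(\frac1{2\nu}-\theta-\frac12+o(1)\Big).
\]
Since $\delta^2=L/(2\pi b\nu a^2(T))$, assertion 1 follows, and $A\sim2\pi b\nu\delta$.

2. We use $|y|^j|g(y)|\le A\|(\Phi^{g_0})^{(j)}\|_1$ for $j=0$ and $j=m$. In case (A) these
norms grow at most polynomially in $T$, while $\delta$ decreases faster than any power. In
case (S), the ratio $\Phi_T(u)/\Pe(u)=e^{\sigma^2(u-T)^2/2}$ has bounded derivatives for
$|t|\le2\tau$. By Lemma \ref{profile}(ii),
$\|(\Phi^{g_0})^{(j)}\|_1=O(T^{1-j}+\tau^2T^{j-1})$. It remains to note that
$A\asymp T^{-k-1/2}$.

3. For $u\ge0$,
\[
\Phi^{g_0}\Pe=\chi_1(u/T)\bar\Gamma\Phi_T
+\chi(t-\tau)\Big[\frac{a^2(T)}{a^2}\Pe-\chi_1(u/T)\bar\Gamma\Phi_T\Big].
\]
The $\LL_1$-norms of the second term and of its derivatives are negligible multiples of
$|\Pe(T)|$. Hence so is the norm of its inverse transform in $\LL_2(dy/p)$. The first term
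contributes $\pi^{-1}\Re(V*h_0)$ to $g_0*f^\e$. Here $\Phi^V(u)=\chi_1(u/T)$ and, by Lemma
\ref{profile}(i),
\[
h_0(y)=b^{-1}\Pe(T)e^{-iTy}\,\overline{M_-((y-c)/b)} .
\]
Let $h_1=h_0/\sqrt p$. Since $|M_-|^2=\pi\ell w$, relation (\ref{floor}) gives
\[
\|h_1\|_2^2\sim\frac{\pi|\Pe(T)|^2e^{-2\theta}}{b\,G(p)} .
\]
As $p$ is moderate, Young's inequality yields
\[
\Big\|\frac{V*h_0}{\sqrt p}-V*h_1\Big\|_2
\le\|h_1\|_2\int|V(y)|\big[(1+R|y|)^{m/2}-1\big]dy=o(\|h_1\|_2),
\]
because $V=TV_1(T\,\cdot)$ for a fixed Schwartz function $V_1$ and $R=o(T)$. The spectrum
of $V*h_1$ lies in a half-line not containing $0$, so
$\|\Re(V*h_1)\|_2^2=\frac12\|V*h_1\|_2^2\le\frac12\|h_1\|_2^2$. Therefore
\[
\int\frac{(g*f^\e)^2}p\le(1+o(1))\frac{A^2\|h_1\|_2^2}{2\pi^2}
\sim\frac{2\pi b\nu^2\delta^2|\Pe(T)|^2e^{-2\theta}}{G(p)} .
\]
By (\ref{ident}), this is assertion 3.
\end{proof}

\noindent{\bf Proof for $N_0$.} Apply the lemma with $\theta=0$. By assertion 2 and (F),
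$f_0\pm g\in\A(f_0)$ for small $\delta$. For $n\le N_0$, the bound (\ref{scheme}) is at
least $\delta^2[1+\nu(1-n/N_0+o(1))]$. \hfill$\Box$

\medskip
\noindent{\bf Proof for $N_1$.} Take the density $f_0$ of Lemma \ref{tangent}(ii). Put
$\xi=\|f_0\|_a^2/(L\nu)$ and apply Lemma \ref{pert} with $m=2$ and $\theta=-\xi/2$. We have
$f_0\ge v\sqrt\nu/\log T$, so assertion 2 gives $\sup|g|/f_0\to0$; in case (S) this uses
$k>3/2$. The spectra of $f_0$ and $g$ are disjoint, hence
$f_0\pm\sqrt{1-\nu\xi}\,g\in\A$. For $n\le N_1$ the bound (\ref{scheme}) is at least
\[
\delta^2\Big[1+\nu\Big(1-\frac{ne^{\xi}}{Q\,G(f_0^Y)}+o(1)\Big)\Big]
=\delta^2\big[1+\nu(1-n/N_1+o(1))\big].\tag*{$\Box$}
\]

\subsection{Lower bound in $\LL_2$}\label{L2}

Here we use a hypercube of hypotheses. Fix a small $\eta_1>0$. For $1\le j\le\eta_1^{-2}$
let $t_j=\frac12-j\eta_1$ and $u_j=T+t_j/b$, and let $\pi_j$ be probabilities proportional
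to $je^{-2j\eta_1}$. Convergence of Riemann sums gives
\begin{equation}\label{riemann}
\bar t=\sum_j\pi_jt_j\to-\frac12,\qquad
\frac1{\eta_1}\sum_j\pi_j^2e^{-2t_j}\to\frac4e,\qquad\text{as }\eta_1\to0 .
\end{equation}
Let $\phi$ be a Meyer scaling function: a real Schwartz function with orthonormal integer
translates and spectrum in $|u|\le\pi(1+\eta_1)$. Put $d=2\pi(1+\eta_1)b/\eta_1$,
$J=\lceil T^{s+1}/d\rceil$ and $W=Jd$. Let $\mathcal E_j$ consist of the $2J$ functions
\[
\sqrt{2/d}\;\phi(y/d-l)\cos u_jy,\qquad \sqrt{2/d}\;\phi(y/d-l)\sin u_jy,\qquad
l=1,\dots,J .
\]
Their positive frequencies satisfy $|t-t_j|\le\eta_1/2$. Hence $\bigcup_j\mathcal E_j$ is
an orthonormal system. For signs $\varsigma_\varphi=\pm1$ put
\[
g_\varsigma=\sum_j\vartheta_j\sum_{\varphi\in\mathcal E_j}\varsigma_\varphi\varphi,\qquad
\vartheta_j^2=\frac{\delta^2\pi_j}{2J}\big[1-2\nu(\bar t+\eta_1)\big].
\]
Let $\rho$ be a fixed $(R,2)$-moderate density with bounded spectrum and $\rho\ge1-\eta_1$
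on $[0,1]$. One is obtained by convolving the uniform density on a slightly larger interval
with $v_R$, for large $R$. Put $f_0=\rho(\cdot/W)/W$.

For bounded $t$ we have $a^2(u)=a^2(T)(1+2\nu t+o(\nu))$. Thus
$\|g_\varsigma\|_a^2\le L(1-\nu\eta_1+o(\nu))$. Also $\|f_0\|_a^2=O(1/W)=o(\nu)$, and the
spectra of $f_0$ and $g_\varsigma$ are disjoint. Next,
\[
|g_\varsigma(y)|\le C\delta W^{-1/2}(1+|y|/W)^{-2}\le C'\delta\sqrt W f_0(y),
\]
and $\delta\sqrt W\to0$; in case (S) this again uses $k>3/2$. So all the functions
$f_0+g_\varsigma$ belong to $\A$.

Let $\varphi\in\mathcal E_j$ have index $l$, and put $h=\varphi*f^\e$. By Plancherel's
formula,
\[
\|h\|_2^2\le(1+o(1))|\Pe(T)|^2e^{-2t_j+\eta_1},\qquad
\|(y-ld)h\|_2=O\big((d+T^s)|\Pe(T)|\big)=o(W|\Pe(T)|).
\]
Since $f_0$ is $(R/W,2)$-moderate, we have $f_0^Y\ge(1-o(1))f_0$ and
$1/f_0(y)\le W(1-\eta_1)^{-1}(1+R|y-ld|/W)^2$. Therefore
\[
\int\frac{h^2}{f_0^Y}\le(1+o(1))\frac{W|\Pe(T)|^2e^{-2t_j+\eta_1}}{1-\eta_1}.
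\]
Average the risk over all signs and use Bessel's inequality. Then apply Lemma \ref{two} to
each coefficient, the other signs being fixed. The central density in that lemma is
$(1+o(1))f_0^Y$ uniformly. For $n\le N_2$, the minimax risk is thus at least
\[
\delta^2\Big[1-2\nu(\bar t+\eta_1)
-\frac{\pi bn}{Q}\,\frac{(1+\eta_1)e^{\eta_1}}{(1-\eta_1)\eta_1}
\sum_j\pi_j^2e^{-2t_j}+o(\nu)\Big].
\]
By (\ref{riemann}), the bracket is $1+\nu(1-n/N_2+\Delta+o(1))$, where $|\Delta|$ is
arbitrarily small if $\eta_1$ is small. This proves the assertion for $N_2$.
\hfill$\Box$

\subsection{Lower bound on $\HH$}

Fix $\eta_0>0$. We first construct a density $\rho\asymp(1+z^2)^{-1}$, with bounded
derivatives and Lipschitz logarithm, and a Schwartz function $F$ with bounded spectrum,
such that
\begin{equation}\label{F}
|F|\le F(0)=1\ \text{on }\R,\quad F'(0)=i\theta,\quad \theta\le-\frac12+\eta_0,\quad
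\int\frac{|F(z+i)|^2}{\rho(z)}dz\le(1+\eta_0)\frac{e^5}{\pi^2}.
\end{equation}
Let $q$ be given by (\ref{q}) for $w=e(\ell^2+\eta_1)/G_1$, with $G_1\ge\pi^2e^{-4}$ as in
the proof of Theorem \ref{up3}. Put
\[
F_1(z)=\exp(q(iz)-\eta_2z^2),\qquad \rho=(1-\eta_2)\ell+\eta_2v .
\]
Then $F_1(0)=1$ and $F_1'(0)=-i/2$. By (\ref{boundary}), for real $z$ we have
$|F_1(z)|=e^{-\eta_2z^2}$ and $|F_1(z+i)|^2=w(z)e^{2\eta_2(1-z^2)}$. If first $\eta_2$ and
then $\eta_1$ are small, $F_1$ satisfies the last inequality in (\ref{F}) strictly.

Let $F_2$ be the convolution of $F_1$ with an approximate identity that is a Schwartz
function with bounded spectrum. Then $F_2\to F_1$ and $F_2'\to F_1'$ uniformly, and
$F_2(\cdot+i)\to F_1(\cdot+i)$ in $\LL_2((1+z^2)dz)$. A point $z_0$ where $|F_2|$ is maximal
tends to $0$. So $F=F_2(\cdot+z_0)/F_2(z_0)$ eventually satisfies (\ref{F}). Note that
$\theta$ is real because $|F|$ is maximal at $0$.

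The perturbation is a modulated Euler spline:
\[
g(y)=\frac{4L}{\pi T^k}\Re\sum_{j=1,3,5,\dots}
\frac{(-1)^{(j-1)(k+1)/2}}{j^{k+1}}\,e^{ijTy}U_j(y/b),\qquad
U_j=\Big(1-\frac{i}{jTb}\frac d{dz}\Big)^{-k}F^j,
\]
where the operator is a Fourier multiplier. With $\zeta=e^{iTy}F(y/b)$, the derivative
$g^{(k)}$ equals $\pm\frac{4L}\pi\Re\arctan\zeta$ for even $k$, and
$\pm\frac{4L}\pi\Im\operatorname{artanh}\zeta$ for odd $k$. Termwise differentiation is
justified since $\sum_j|F|^j/j$ is locally integrable. As $|\zeta|\le1$, we have
$|g^{(k)}|\le L$.

The spectrum of $F^j$ lies in $[-jC,jC]$. Hence $U_j=F^j*jV(j\,\cdot)$, where $V$ does not
depend on $j$ and stays bounded in the Schwartz space. The same representation holds for
$(Tb)^2$ times the remainder in the first order expansion of the multiplier. Since
$|F^j|\le|F|$, we get, uniformly in $j$,
\[
|U_j(z)|\le C(1+|z|)^{-2},\qquad U_j(0)=1-\nu\theta+O(\nu^2).
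\]
In particular, $g(0)=\delta(1-\nu\theta+O(\nu^2))$. Put $f_0=\rho(\cdot/b)/b$. Then
$\int g=0$, $|g|/f_0=O(\delta b)=o(1)$ and $\|f_0^{(k)}\|_\infty=O(b^{-k-1})=o(\nu)$. Thus
$f_0\pm(1-\|f_0^{(k)}\|_\infty/L)\,g\in\HH$.

The terms with $j\ge3$ contain only frequencies $|u|\ge2T+1$. When they are convolved with
$f^\e$, we may replace $\Pe(u)$ by $\chi(|u|-2T)\Pe(u)$. Their total contribution to
$g*f^\e$ is therefore at most a negligible multiple of $\Pe(T)(1+|y|/b)^{-2}$. The term
$j=1$ contributes
\[
\frac{4\delta\,\Pe(T)}{\pi\Fav}\Re\big[e^{iTy}F_T(y/b)\big],
\]
where $F_T\to F(\cdot+i)$ in the Schwartz space. Since $f_0^Y\ge(1-o(1))f_0$, the
Riemann--Lebesgue lemma and (\ref{F}) give
\[
\int\frac{(g*f^\e)^2}{f_0^Y}
\le(1+\eta_0+o(1))\frac{8e^5\delta^2b^2\Pe(T)^2}{\pi^4\Fav^2}
=(1+\eta_0+o(1))\frac\nu{N_3}.
\]
For $n\le N_3$ the bound (\ref{scheme}) is at least
$\delta^2[1+\nu(1-2\eta_0-(1+\eta_0)n/N_3+o(1))]$. Taking $\eta_0$ small completes the proof
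of Theorem \ref{low}. \hfill$\Box$

\section{Appendix}

The first lemma is a standard two-point bound, stated with the constant that we need.

\begin{lemma}\label{two}
Let $p$ be a density, $\int h=0$ and $|h|\le\eta p$, where $\eta\le1$. Let $E_\pm$ refer to
$n$ independent observations with density $p\pm h$. For any statistic $\hat\vartheta$ and
any $\vartheta\in\R$,
\[
\tfrac12\big[E_+(\hat\vartheta-\vartheta)^2+E_-(\hat\vartheta+\vartheta)^2\big]
\ge\vartheta^2\Big[1-(1+\eta^2)\,n\int\frac{h^2}p\Big].
\]
\end{lemma}

\begin{proof}
Let $P_\pm$ be the joint densities. Pointwise minimization and the Cauchy--Schwarz
inequality bound the left side from below by
\[
\vartheta^2\int\frac{2P_+P_-}{P_++P_-}\ge\vartheta^2\Big(\int\sqrt{P_+P_-}\Big)^2
=\vartheta^2\Big(\int\sqrt{p^2-h^2}\Big)^{2n}.
\]
Now use $\sqrt{1-y}\ge1-(y+y^2)/2$ on $[0,1]$ and Bernoulli's inequality.
\end{proof}

\begin{lemma}\label{tangent}
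Consider the pointwise risk in case (A) or (S). Put $\xi(f)=\|f\|_-^2/(L\nu)$,
$\eta_T=\sqrt\nu/\log T$ and $R=T/\log T$.
\begin{itemize}
\item[(i)] There is $\xi_0\in[0,1/2]$ such that, uniformly over all densities $f$,
\[
G(f^Y+\omega)\le(1+o(1))\,Se^{\xi_0}\big(1+\xi(f)-\xi_0\big).
\]
\item[(ii)] There is an $(R,2)$-moderate density $f_0\ge\eta_Tv$, with spectrum in
$[-R,R]$, such that $\xi(f_0)\le1$ and $G(f_0^Y)e^{-\xi(f_0)}\sim S$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\xi>0$ put $\varphi(\xi)=\sup\{G(f^Y+\omega):\xi(f)\le\xi\}$, and let
$\varphi(0)=\varphi(0+)$. These sets are nonempty, since they contain very flat densities.
The geometric mean $G$ is concave and $\sqrt{\xi(\cdot)}$ is a seminorm. So $\varphi$ is
positive, bounded, nondecreasing, and concave as a function of $\sqrt\xi$. In particular,
$\varphi$ is concave and $\varphi(\xi)/\sqrt\xi$ is nonincreasing. Hence
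$\bar S=\max_\xi\varphi(\xi)e^{-\xi}$ is attained at some $\xi_0\le1/2$. Clearly
$\bar S\ge S$. The concave function $\varphi$ lies below $\bar Se^\xi$ and touches it at
$\xi_0$. Therefore
\[
\varphi(\xi)\le\bar Se^{\xi_0}(1+\xi-\xi_0),\qquad\xi\ge0 .
\]
Both assertions will follow if we find $f_0$ as in (ii) with
$G(f_0^Y)e^{-\xi(f_0)}\ge(1-o(1))\bar S$, since the left side is at most $S$.

Choose $f$ with $\xi(f)\le\xi_0+o(1)$ and $G(p)\ge(1-o(1))\varphi(\xi_0)$, where
$p=f^Y+\omega$. Put $f_0=(1-\eta_T)f*v_R+\eta_Tv$. This density is $(R,2)$-moderate and has
the required spectrum. Also $\|f_0\|_a\le\|f\|_-+C\eta_T$, so $\xi(f_0)\le\xi_0+o(1)$.

Let $\bar v$ be $v_R$ conditioned on $|y|\le R^{-1}\log T$, a set of mass $1-o(1)$. Then
$f_0^Y+\omega\ge(1-o(1))\,p*\bar v$. Let $\ell_b=\ell((\cdot-c)/b)/b$. By Jensen's
inequality,
\[
\log G(p*\bar v)\ge\int(\ell_b*\bar v)\log p
\ge\log G(p)-\|\ell_b*\bar v-\ell_b\|_1\|\log p\|_\infty .
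\]
The last term is $O(\log^3T/(Rb))=o(1)$. Finally, $G(f_0^Y)\sim G(f_0^Y+\omega)$ by
(\ref{floor}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{sinc}]
Let $N'$ be the claimed equivalent of $N^\circ$, and write $U=T+\theta/b$. In the local
problem $f_0$ is the given density. In the $\LL_2$ problem it is the density of Section
\ref{L2}. For the pointwise risk on $\A$, take $f_0=(1-\eta_T)v_R+\eta_Tv$ with
$R=T^{-1}\log T$; then $\|f_0\|_a^2=o(\nu)$ in case (S) and for $r>1$.

Let $-1\le\theta\le\tau$. The squared bias is at most $\delta^2(U)(1+o(\nu))$ on the class.
This is attained, up to a factor $1+o(\nu)$, at one of two densities $f_0\pm g$ of the
class, where $\Phi^g=0$ on $[-U,U]$ and $\|g\|_a^2=L(1-o(\nu))$. For the pointwise risk,
take $\Phi^g(u)$ proportional to $\chi(\tau(t-\theta))a^{-2}(u)$ for $u\ge0$. Assertion 2
of Lemma \ref{pert} holds for this $g$ with the same proof. For the $\LL_2$-risk, take $g$
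proportional to $\phi(y/W)\cos((U+2\pi/W)y)$.

Now let $U\ge T/2$. The $\LL_2$ variance term is
$(\pi n)^{-1}(\int_0^Ue^{\sigma^2u^2}du+O(U))$ for every density. For the pointwise
variance, put $Z(y)=\int_0^Ue^{\sigma^2u^2/2+iuy}du$. We have $|E_fZ(Y_1)|\le U$ and
$|E_fZ^2(Y_1)|\le U^2$, so this variance is $(2\pi^2n)^{-1}(E_f|Z(Y_1)|^2+O(U^2))$.
Moreover, $Z(0)(1-C|y|/U)\le|Z(y)|\le Z(0)$, and $Y_1/T\to0$ in probability under
$f_0\pm g$. So the largest variance is attained at $f_0\pm g$, up to a factor $1+o(1)$.

Evaluating the integrals, we find that, uniformly in $-1\le\theta\le\tau$, the maximal risk
in each problem is
\[
\delta^2\Big[1+\nu\Big(-2\theta+o(1)+(1+o(1))\,e^{2\theta-1}\frac{N'}n\Big)\Big].
\]
If $n\ge(1+\eta)N'$, this is less than $\delta^2$ for $\theta=1/2$. If $n\le(1-\eta)N'$, it
exceeds $\delta^2$, because $\min_\theta(Ce^{2\theta-1}-2\theta)=\log C$. In the latter
case the variance alone exceeds $\delta^2$ for $\theta>\tau$. For $\theta<-1$ the squared
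bias alone does, by the perturbation built for $\theta=-1$. Thus $N^\circ\sim N'$.

The efficiencies follow from Theorem \ref{main} and Proposition \ref{evalS}. In $\LL_2$ we
get $N/N^\circ\sim\nu^2/2$. In the local problem we get
$N/N^\circ\sim(\pi/e)\,b\,G(f_0^Y)$. Applying Jensen's inequality separately on $|z|\le1$
and $|z|>1$, we obtain
\[
\log\big(b\,G(f_0^Y)\big)\le C+\Big(\int_{|z|>1}\ell\Big)\log P_{f_0}(|Y_1|>b)
\to-\infty.\qedhere
\]
\end{proof}

\end{document}
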